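\documentclass[10pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{defn}{Definition}

\def\rea{\mathbb{R}}
\def\calx{\mathcal{X}}
\def\calu{\mathcal{U}}
\def\cals{\mathcal{S}}
\def\gl{\mathfrak{g}}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\ad}{ad}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\vol}{vol}

\title{The Exact Trade-off between Observer Order and Convergence Time for Generic Bilinear Systems with Delayed State Measurements}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how many states an observer needs to reconstruct, by a given deadline, the state of a system whose measurements arrive with a known positive delay. We find the exact answer for bilinear systems of dimension $n$ that satisfy a generic Lie rank condition and whose full state is measured with delay. The observers may be nonlinear, time-varying and hybrid, subject to a mild regularity condition. If the deadline allows $r$ delay periods, the least order is an explicit integer equal to $n^2/\big(4\cos^2\frac{\pi}{r+2}\big)+O(n)$. For $r=1$ it is $n^2+n$, the size of the dynamic extension of a parameter estimation-based observer (PEBO). For $r\ge n$ it is $\lfloor (n+2)^2/4\rfloor$. Below the least order, continuous observers have a worst-case error at the deadline that no tuning removes. If the input vector fields alone satisfy the rank condition and large bounded inputs are allowed, continuous observers of order below $\lfloor (n+2)^2/4\rfloor$ fail even to converge asymptotically. The optimal observer uses no delay lines. Under a sampled observability condition, it extends to affine-in-the-states systems with time-varying output delay and unknown parameters generated by a known exosystem.
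\end{abstract}

\section{Introduction and Problem Formulation}
\label{sec1}

An observer that receives its measurements late must remember what happened to the plant in the meantime. For linear time-invariant systems the transition matrix over the delay is known in advance, and low-order designs are available \citep{TNF26}. The situation is different when the system matrix depends on signals measured on line. \citet{BNOE21} and \citet{BNOEK21} obtained exact reconstruction in finite time for such systems by combining PEBO \citep{OBPA15,OBNSD21} with dynamic regressor extension and mixing \citep{ABOP17}. An algebraic version was recently given by \citet{OBPZ26}. All these observers integrate a full fundamental matrix, filter matrix-valued signals, and keep past values in delay lines. The purpose of this paper is to determine how much of this memory is necessary.

We start from the model of \citet{BNOEK21},
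\begin{equation}
\label{sys}
\begin{aligned}
\dot x&=\mathcal A(u,y,t)x+\mathcal D(u,y,t)\eta+\mathcal B(u,y,t), &\qquad y(t)&=C(\varphi(t))x(\varphi(t)),\\
\dot\xi&=\Gamma(t)\xi, & \eta&=H(t)\xi,
\end{aligned}
\end{equation}
with $x\in\rea^n$, $\xi\in\rea^k$, $u\in\rea^m$ and $y\in\rea^p$. The input is continuous, all matrices are known continuous functions, and $x(0)$, $\xi(0)$ are unknown. A solution, together with its input, is called a \emph{run}; runs are supposed to exist for all $t\ge0$. The function $\varphi(t)=t-d(t)$ is known and continuous, with $0\le d(t)\le d_M$. It need not be monotone. No measurement is available when $\varphi(t)<0$, and we then set $y(t)=0$.

The measurement taken at time $s\ge0$ first arrives at
\[
\alpha(s):=\min\{t\ge0:\varphi(t)\ge s\}.
\]
Continuity of $\varphi$ gives $\varphi(\alpha(s))=s$ and $s\le\alpha(s)\le s+d_M$, so $\alpha$ is strictly increasing. It is also left-continuous: if $s_i\uparrow s$, the limit $t\le\alpha(s)$ of $\alpha(s_i)$ satisfies $\varphi(t)=s$.

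Along a run, $z:=\col(x,\xi)\in\rea^N$, $N:=n+k$, obeys the linear time-varying equation
\begin{equation}
\label{ltv}
\dot z=A(t)z+B(t),\qquad y(t)=\bar C(\varphi(t))z(\varphi(t)),
\end{equation}
where
\[
A:=\begin{bmatrix}\mathcal A&\mathcal DH\\0&\Gamma\end{bmatrix},\qquad
B:=\begin{bmatrix}\mathcal B\\0\end{bmatrix},\qquad
\bar C:=\begin{bmatrix}C&0\end{bmatrix}.
\]
The design of the observer requires the following sampled observability condition.

\begin{assum}
\label{ass1}
There are known $\tau\ge0$, $\sigma\ge0$ and a known finite set $\Theta\subset[0,\tau]$ with the following property along every run. For each $t\ge0$ and each nonzero solution of $\dot v=Av$, there are $s\in t+\Theta$ and a row $\psi$ of $\bar C(s)$ such that $|\psi v(s)|>\sigma|v(s)|$.
\end{assum}

For $\sigma=0$ this is a rank condition. If $\bar C$ has full column rank, it holds with $\tau=\sigma=0$. It holds with $\sigma>0$ and a fine grid $\Theta$ if, uniformly over the runs, $(\bar C,A)$ is bounded and uniformly completely observable and $\bar C$ is uniformly continuous.

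The lower bounds concern the bilinear members of the class \eqref{sys},
\begin{equation}
\label{bil}
\dot x=A_0x+b_0+\sum_{i=1}^m u_i(A_ix+b_i),\qquad y(t)=Cx(\varphi(t)).
\end{equation}
The admissible inputs form the set $\calu_\varepsilon$ of smooth functions with $\sup_t|u(t)|<\varepsilon$, where $0<\varepsilon\le\infty$. Let $G$ be the group of orientation-preserving affine bijections of $\rea^n$, written as $(n+1)\times(n+1)$ matrices. Its Lie algebra $\gl$ consists of the matrices with zero last row, and contains
\[
X_i:=\begin{bmatrix}A_i&b_i\\0&0\end{bmatrix},\qquad i=0,\dots,m.
\]

\begin{assum}
\label{ass2}
The delay satisfies $d(t)\ge d_m>0$. The smallest subspace of $\gl$ that contains $X_1,\dots,X_m$ and is invariant under $\ad X_i:=[X_i,\cdot\,]$, $i=0,\dots,m$, is $\gl$ itself.
\end{assum}

The second part is the strong accessibility rank condition of \citet{SJ72} on $G$. It holds for generic matrices already when $m=1$; see Section~\ref{sec4}. We count delay periods by means of
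\[
T_0:=0,\qquad T_j:=\alpha(T_{j-1}),
\]
so that $T_j=jd$ for a constant delay.

The problem posed by \citet{BNOEK21} is to find a system $\dot\chi=F(\chi,u,y)$, $\chi\in\rea^{n_\chi}$, whose estimates satisfy
\begin{equation}
\label{goal}
\hat x(t)=x(t),\quad \hat\eta(t)=\eta(t),\qquad \forall t\ge T.
\end{equation}
We ask \emph{which pairs $(n_\chi,T)$ are possible}, allowing also time dependence and switching logic. The answer is given by the integer
\begin{equation}
\label{M}
M(n,r):=\min_{n=a_0\ge a_1\ge\dots\ge a_r=0}\ \ \max_{1\le j\le r}\ (a_{j-1}+1)(n-a_j),
\end{equation}
where the $a_j$ are integers. Under Assumption~\ref{ass2}, with $\rank C=n$, $r\ge1$ and $T_r\le T<T_{r+1}$, the least order of a regular observer (Definition~\ref{def1}) that achieves \eqref{goal} is exactly
\[
M(n,r)=\frac{n^2}{4\cos^2\frac{\pi}{r+2}}+O(n).
\]
Thus, for large $n$, a second delay period halves the order, and all further periods together halve it once more.

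Both the design and the lower bound rest on one count. Suppose the state is known to lie in an affine subspace of dimension $a$. Reducing this dimension to $b$ by the time the current measurement arrives takes $(a+1)(n-b)$ real numbers. The observer carries these numbers as a point of a Grassmann manifold. Conversely, if fewer numbers are available, a short input pulse makes the observer confuse $b+2$ affinely independent states, and this can be repeated before the measurements remove the confusion.

\section{Main Result}
\label{sec2}

Some regularity must be required of an observer, since otherwise many states could be packed into the digits of one.

\begin{defn}
\label{def1}
An \emph{observer} has a state $\chi(t)$ in a separable metric space $\calx$, defined along every admissible run. The value $\chi(0)$ is a function of $(u(0),y(0))$. For $s<t$, the value $\chi(t)$ is a function of $s$, $t$, $\chi(s)$ and the restriction of $(u,y)$ to $[s,t]$. The estimates are arbitrary functions of $(t,\chi(t),u(t),y(t))$. The \emph{order} is the covering dimension of $\calx$.

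Consider a family of runs, indexed by $w$ in a cube $Q$, that share $\chi(s)$ and the output on $[s,t]$, and whose inputs on $[s,t]$ depend continuously on $w$ in the supremum norm. The observer is \emph{regular} if, for every such family, $w\mapsto\chi(t)$ is continuous on some nonempty open subset of $Q$. It is \emph{continuous} if $\calx=\rea^{n_\chi}$ and this map is always continuous on all of $Q$.
\end{defn}

A system $\dot\chi=F(t,\chi,u,y)$ with continuous $F$ and unique solutions is a continuous observer. A countable disjoint union of manifolds of dimension at most $n_\chi$ has dimension at most $n_\chi$, so discrete modes do not count towards the order. We first evaluate \eqref{M}.

\begin{lem}
\label{lem1}
Let $n,r\ge1$, $\beta_r:=1/\big(4\cos^2\frac{\pi}{r+2}\big)$ and $M_\infty(n):=\lfloor(n+2)^2/4\rfloor$.
\begin{enumerate}[(i)]
\item For an integer $\nu\ge0$, the recursion
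\begin{equation}
\label{rec}
a_0=n,\qquad a_j=\max\Big\{0,\ n-\Big\lfloor\frac{\nu}{a_{j-1}+1}\Big\rfloor\Big\}
\end{equation}
gives a nonincreasing sequence, and $a_r=0$ if and only if $\nu\ge M(n,r)$.
\item $M(n,1)=n^2+n$, and $M(n,r)\ge M_\infty(n)$ with equality for $r\ge n$.
\item $\beta_r\,n(n+1)\le M(n,r)\le\beta_r\,(n+2)^2$.
\end{enumerate}
\end{lem}

\begin{proof}
Call $(a_{j-1}+1)(n-a_j)$ the cost of step $j$. In \eqref{rec}, $a_j$ is the least nonnegative integer for which this cost is at most $\nu$, and it is a nondecreasing function of $a_{j-1}$. Hence the sequence is nonincreasing and lies below every sequence in \eqref{M} whose costs are at most $\nu$. This proves (i).

The value of $M(n,1)$ is immediate. Put $a=\lceil n/2\rceil$. Every sequence has a step with $a_{j-1}\ge a>a_j$, which costs at least $(a+1)(n-a+1)=M_\infty(n)$. For $r\ge n$, no step of $a_j=\max\{0,n-j\}$ costs more. This proves (ii).

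For (iii), put $\vartheta=\pi/(r+2)$ and
\[
\lambda_j:=\frac{\sin((j+2)\vartheta)}{2\cos\vartheta\,\sin((j+1)\vartheta)}=\frac{1+\tan\vartheta\cot((j+1)\vartheta)}{2}.
\]
Then $1=\lambda_0>\dots>\lambda_r=0$ and $1-\lambda_j=\sin(j\vartheta)/\big(2\cos\vartheta\sin((j+1)\vartheta)\big)$, so that
\[
\lambda_{j-1}(1-\lambda_j)=\beta_r .
\]
Suppose that all costs of some sequence are below $\beta_rn(n+1)$. If $a_{j-1}\ge n\lambda_{j-1}$, then $a_{j-1}+1\ge(n+1)\lambda_{j-1}$, and hence $n-a_j<n(1-\lambda_j)$. Induction gives $a_r>0$, a contradiction.

For the upper bound, let $a_j$ be $\lfloor(n+2)\lambda_j\rfloor-1$ truncated to $[0,n]$. A step with $a_j=n$ costs $0$, and a step with $a_{j-1}=0$ costs $n\le\beta_r(n+2)^2$. In every other step, $a_{j-1}+1\le(n+2)\lambda_{j-1}$ and $n-a_j\le(n+2)(1-\lambda_j)$.
\end{proof}

\subsection{The observer}

Fix $r\ge1$ and a sequence $N=a_0\ge\dots\ge a_r=0$ that attains $M(N,r)$. The observer for \eqref{ltv} works in $r$ rounds. Round $j$ occupies $[t_{j-1},t_j]$, where
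\[
t_0:=0,\qquad t_j:=\alpha(t_{j-1}+\tau).
\]
Its state consists of a list of $\ell\ge0$ pending samples, each named by a sampling instant and an output index, and of an affine subspace $\Lambda\subset\rea^N\times\rea^\ell$. A point $(z,\omega)\in\Lambda$ represents a possible present state $z$ and the values $\omega$ that the pending samples would then have. Put
\[
W:=\{v\in\rea^N:(v,0)\text{ is parallel to }\Lambda\}.
\]
Starting from $\ell=0$ and $\Lambda=\rea^N$, the observer applies three rules.
\begin{enumerate}[{\bf R1}]
\item \emph{Flow.} Between events, the points of $\Lambda$ move according to $\dot z=Az+B$, $\dot\omega=0$.
\item \emph{Request.} In round $j$, at each $s\in t_{j-1}+\Theta$, the rows $\psi$ of $\bar C(s)$ are examined in turn. If $\dim W>a_j$ and $|\psi v|>\sigma|v|$ for some $v\in W$, the sample is added to the list and $\Lambda$ is replaced by $\{(z,\omega,\psi z):(z,\omega)\in\Lambda\}$.
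\item \emph{Delivery.} A sample requested at time $s$ is read from $y(\alpha(s))$. The subspace $\Lambda$ is intersected with the hyperplane on which the corresponding coordinate of $\omega$ has this value. The coordinate and its entry in the list are then deleted.
\end{enumerate}
Simultaneous events are processed round by round, with requests first within a round. The estimate $\hat z=\col(\hat x,\hat\xi)$ is the $z$-part of the point of $\Lambda$ of least norm, and $\hat\eta:=H\hat\xi$.

\begin{prop}
\label{prop1}
Let \eqref{sys} satisfy Assumption~\ref{ass1}.
\begin{enumerate}[(i)]
\item Rules {\bf R1}--{\bf R3} define a regular observer of order at most $M(n+k,r)$, which achieves \eqref{goal} with $T=t_r\le r(\tau+d_M)$. Its state stays in a compact set if $z$ and $C$ are bounded.
\item Suppose that $\sigma>0$ and that $A$, $C$ are bounded. Add disturbances bounded by $\Delta$ to both equations in \eqref{ltv}, with $A$ and $B$ still known. Then $|\hat z(t_r)-z(t_r)|\le c\Delta$, where $c$ depends only on $N,r,\tau,d_M,\sigma$ and the bounds on $A$, $C$.
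\end{enumerate}
\end{prop}

\begin{proof}
First, we show that $\Lambda$ always projects onto the whole $\omega$-space, so that $\dim\Lambda=\ell+\dim W$. The flow preserves this property and transports $W$ by $\dot v=Av$. A request preserves it because $\psi$ does not vanish on $W$. It replaces $W$ by $W\cap\ker\psi$ and leaves $\dim\Lambda$ unchanged. At a delivery, surjectivity ensures that the intersection is nonempty and has dimension $\dim\Lambda-1$, whatever value is received. The remaining coordinates of $\omega$ are still free, and $W$ does not change.

Second, we show that round $j$ reduces $\dim W$ from $a_{j-1}$ to $a_j$. Otherwise $\dim W>a_j$ throughout the round. Take a nonzero solution of $\dot v=Av$ that lies in $W$ at the end of the round, and hence at all earlier stages. By Assumption~\ref{ass1}, some row examined in this round satisfies $|\psi v(s)|>\sigma|v(s)|$. That row was requested, which forces $\psi v(s)=0$, a contradiction.

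All samples of round $j$ are delivered by time $t_j$, since $\alpha$ is increasing. The round therefore ends with $\ell=0$ and $\dim\Lambda=a_j$. Each rule keeps in $\Lambda$ the point formed by the true state and the true pending samples. Hence $\Lambda=\{z(t)\}$ for $t\ge t_r$, which gives \eqref{goal}. Compactness follows because the affine subspaces that meet a fixed closed ball form a compact set.

Third, we count the states. The affine subspaces of dimension $e$ in $\rea^{N+\ell}$ form a manifold of dimension $(e+1)(N+\ell-e)$. In round $j$, with $e=\dim\Lambda$, this number is
\[
(e+1)(N-\dim W)\le(a_{j-1}+1)(N-a_j)\le M(N,r).
\]
After $t_r$ it is $N\le M(N,r)$. There are finitely many lists, so $\calx$ is a finite disjoint union of such manifolds.

To check regularity, consider a family as in Definition~\ref{def1}. There are finitely many events, at times independent of $w$. Flows, requests and deliveries are continuous operations. Each test in {\bf R2} is a strict inequality for a continuous function of $\Lambda$. On an open set of parameters where the preceding tests have constant outcomes, the next test either fails everywhere or succeeds on a nonempty open subset. Finitely many restrictions thus give an open set on which $\chi(t)$ is continuous. This proves (i).

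Finally, consider (ii). The first two dimension arguments do not involve the received values, so exactly $N$ rows $\psi_1,\dots,\psi_N$ are requested, at times $s_1\le\dots\le s_N$. Let $\Phi$ be the transition matrix of $A$, let $\|A\|\le\bar a$, and let $R$ have the rows $R_i=\psi_i\Phi(s_i,0)$. The test in {\bf R2} provides a unit vector $v$ with
\[
R_1v=\dots=R_{i-1}v=0,\qquad |R_iv|>\sigma e^{-\bar at_r}.
\]
Hence $|\det R|\ge(\sigma e^{-\bar at_r})^N$. Since $R$ is bounded, so is $R^{-1}$. Let $z^1$ and $z^0$ be the undisturbed solutions with $z^1(t_r)=\hat z(t_r)$ and $z^0(0)=z(0)$. The first reproduces the $N$ received samples exactly. By Gronwall's inequality, the second stays within $O(\Delta)$ of $z$ on $[0,t_r]$, and so reproduces them up to $O(\Delta)$. Thus $R(z^1(0)-z^0(0))=O(\Delta)$, and the bound follows.
\end{proof}

To obtain an error $O(\Delta)$ for all large $t$, restart the observer with a fixed period greater than $r(\tau+d_M)$, and propagate the last completed estimate by a copy of \eqref{ltv}. This costs $N$ more states.

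In coordinates, {\bf R1} is a Riccati equation. Split the coordinates of $(z,\omega)$ into groups $\zeta_1$, $\zeta_2$ so that $\Lambda=\{\zeta_2=P\zeta_1+q\}$, and write the flow as $\dot\zeta_i=S_{i1}\zeta_1+S_{i2}\zeta_2+f_i$. Then
\[
\dot P=S_{21}+S_{22}P-PS_{11}-PS_{12}P,\qquad \dot q=(S_{22}-PS_{12})q+f_2-Pf_1 .
\]
The splitting is changed when $P$ becomes large. This does not affect the estimates.

\subsection{Minimality of the order}

We now state the main result of the paper.

\begin{prop}
\label{prop2}
Let \eqref{bil} satisfy Assumption~\ref{ass2}. Let $r\ge1$, $T_r\le T<T_{r+1}$ and $0<\varepsilon\le\infty$.
\begin{enumerate}[(i)]
\item Every regular observer with $\hat x(T)=x(T)$ for all $x(0)$ and all $u\in\calu_\varepsilon$ has order at least $M(n,r)$.
\item If $\rank C=n$, a regular observer of order $M(n,r)$ achieves $\hat x(t)=x(t)$ for all $t\ge T$, all $x(0)$ and all $u\in\calu_\varepsilon$.
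\item The conclusion of (ii) also holds if $(C,A_0)$ is observable, $\varphi$ is strictly increasing, $T>T_r$, and $\varepsilon$ is sufficiently small.
\end{enumerate}
\end{prop}

For continuous observers the obstruction remains when exactness is given up.

\begin{prop}
\label{prop3}
Let \eqref{bil} satisfy Assumption~\ref{ass2}.
\begin{enumerate}[(i)]
\item For $r,T,\varepsilon$ as in Proposition~\ref{prop2}, there is $c>0$ such that every continuous observer of order less than $M(n,r)$ has a run with $|x(0)|\le1$, $u\in\calu_\varepsilon$ and $|\hat x(T)-x(T)|\ge c$.
\item Suppose that $X_1,\dots,X_m$ generate the Lie algebra $\gl$. There are finite constants $\varepsilon,\bar x,c>0$ such that every continuous observer of order less than $M_\infty(n)$ has a run with
\[
u\in\calu_\varepsilon,\qquad \sup_t|x(t)|\le\bar x,\qquad \limsup_{t\to\infty}|\hat x(t)-x(t)|\ge c .
\]
\end{enumerate}
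The constants do not depend on the observer.
\end{prop}

The proofs use three lemmas. A \emph{pulse} of length $\delta$ is a smooth input with compact support in $(0,\delta)$, or a time shift of one. Its \emph{transition map} $g(u)\in G$ sends the state of \eqref{bil} at the start of the pulse to the state at its end. The first lemma is a form of the classical accessibility results of \citet{SJ72} and \citet{JS72}.

\begin{lem}
\label{lem2}
Let Assumption~\ref{ass2} hold and let $\delta,\varepsilon>0$.
\begin{enumerate}[(i)]
\item There are a nonempty open set $O\subset G$ and pulses $u^g\in\calu_\varepsilon$ of length $\delta$, depending continuously on $g\in O$, such that $g(u^g)=g$.
\item If $X_1,\dots,X_m$ generate $\gl$, the elements of any compact subset of $G$ are transition maps of uniformly bounded pulses of length $\delta$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $g_u$ solve $\dot g=(X_0+\sum u_iX_i)g$, $g(0)=I$, and put
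\[
E(u,s):=\operatorname{span}\{g_u(t)^{-1}X_ig_u(t):0\le t\le s,\ 1\le i\le m\}\subset\gl .
\]
Maximize $\dim E(u,s)$ over $s<\delta$ and piecewise constant $u$ with $|u|<\varepsilon$. Prolonging a maximizer by constant values for short times $\theta_1,\dots,\theta_l\ge0$ cannot enlarge $E$. Therefore $g_u(s)Eg_u(s)^{-1}$ contains
\[
e^{-\theta_1\ad Y_1}\cdots e^{-\theta_l\ad Y_l}X_i,\qquad 1\le i\le m,
\]
whenever each $Y_j$ has the form $X_0+\sum v_iX_i$ with $|v|<\varepsilon$. Differentiating at $\theta=0$ shows that it contains $\ad Y_1\cdots\ad Y_l\,X_i$. The possible $Y_j$ have the same span as $X_0,\dots,X_m$, so Assumption~\ref{ass2} gives $E=\gl$.

Extend $u$ by zero and approximate it in $L^1$ by a pulse $u^0\in\calu_\varepsilon$. For a close approximation, $E(u^0,\delta)=\gl$ still holds. The derivative of $g(\cdot)$ at $u^0$ in the direction of a pulse $v$ is
\[
g(u^0)\int_0^\delta\sum_i v_i(t)\,g_{u^0}(t)^{-1}X_i\,g_{u^0}(t)\,dt .
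\]
A linear functional that annihilates all these integrals annihilates $E(u^0,\delta)$. Hence there are $n^2+n$ pulses $v^l$ for which $\theta\mapsto g(u^0+\sum\theta_lv^l)$ is a local diffeomorphism at $0$. Its inverse gives (i).

Under the hypothesis of (ii), every $h$ in the connected group $G$ is a finite product of factors $e^{\theta X_i}$ with $i\ge1$ and $\theta\in\rea$ \citep{JS72}. Apply consecutive smooth bumps with the corresponding integrals in the corresponding channels, and compress them towards $t=0$. The transition maps over $[0,\delta/2]$ converge to $e^{\delta X_0/2}h$. Thus the transition maps of pulses of length $\delta/2$ are dense in $G$. Take $O$ from (i) for length $\delta/2$ and bound $1$. By density, the open sets $O\,g(u)$, with $u$ a pulse of length $\delta/2$, cover $G$. A finite subcover of the compact set, and concatenation of pulses, give (ii).
\end{proof}

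The second lemma relies on two known theorems.
\begin{enumerate}[{\bf T1}]
\item A continuous map from $[0,1]^D$ into a separable metric space of dimension at most $\nu$ has a fibre of dimension at least $D-\nu$ \citep[Theorem VI.7]{HW41}.
\item Let $\gamma_D$ be the standard Gaussian measure and $\mathbb B^D$ the unit ball of $\rea^D$. For $1\le\nu\le D$, a continuous map $\rea^D\to\rea^\nu$ has a fibre $L$ with $\gamma_D(L+c\mathbb B^D)\ge\gamma_\nu(c\mathbb B^\nu)$ for all $c>0$. This is the waist inequality of \citet{G03}; see \citet[Theorem 1.1]{K17}.
\end{enumerate}

\begin{lem}
\label{lem3}
Let the integers $0\le a\le n$, $1\le b\le n$ and $\nu\ge0$ satisfy
\begin{equation}
\label{small}
\nu<(a+1)(n-b+1).
\end{equation}
Let $Q=([0,1]^n)^{a+1}$, with points $w=(w_0,\dots,w_a)$, and let $f:Q\to\calx$ be continuous. For a fibre $F$ of $f$, put $F_i:=\{w_i:w\in F\}$.
\begin{enumerate}[(i)]
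\item If $\dim\calx\le\nu$, there are a fibre $F$ and an index $i$ such that $F_i$ contains $b+1$ affinely independent points.
\item If $\calx=\rea^\nu$, there are $F$ and $i$ with the following property, where $c_0>0$ depends only on $n$. For every $e\in\rea^n$, the set $F_i$ contains $b+1$ points, each farther than $c_0$ from $e$ and from the affine hull of the preceding points.
\end{enumerate}
\end{lem}

\begin{proof}
Put $D=(a+1)n$. By {\bf T1} and \eqref{small}, some fibre has dimension greater than $(a+1)(b-1)$. It cannot lie in a product of $a+1$ affine subspaces of dimension $b-1$. This proves (i).

For (ii), compose $f$ with the Gaussian distribution function applied to each coordinate, as in \citet{K17}. This map from $\rea^D$ to $Q$ is $1$-Lipschitz and carries $\gamma_D$ to Lebesgue measure. By {\bf T2}, some fibre $F$ of $f$ satisfies
\begin{equation}
\label{waist}
\vol\big((F+c\mathbb B^D)\cap Q\big)\ge c_1c^{\nu},\qquad 0<c\le1,
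\end{equation}
with $c_1=c_1(n)>0$. For $\nu=0$ this is trivial.

Suppose that each $F_i$ lies within distance $c$ of a union of two affine subspaces of dimension $b-1$. The points of $[0,1]^n$ within $2c$ of such a union have volume at most $2n^{(b-1)/2}(4c)^{n-b+1}$. The left side of \eqref{waist} is then at most
\[
c_2\,c^{(a+1)(n-b+1)}\le c_2\,c^{\nu+1},\qquad c_2=c_2(n).
\]
This contradicts \eqref{waist} for $c=c_0:=\min\{1,c_1/(2c_2)\}$. Hence some $F_i$ does not lie within $c_0$ of any union of two such subspaces. Choose the $b+1$ points successively, each time taking one subspace through $e$ and one through the points already chosen.
\end{proof}

Now fix an observer, and consider inputs that are concatenations of pulses, the zero pulse included. An \emph{$a$-fork on $[s,s')$} is a collection of $a+1$ runs, given up to time $s$, such that:
\begin{enumerate}[{\bf F1}]
\item their observer states at time $s$ coincide;
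\item their plant states at time $s$ are affinely independent;
\item under any common continuation of the input, their outputs coincide on $[s,s')$.
\end{enumerate}
If all runs of a fork are continued by a common pulse up to a time $t<s'$, the result is an $a$-fork on $[t,s')$, and all its runs have the same estimate $\hat x(t)$. The third lemma creates a fork that lasts beyond $s'$.

\begin{lem}
\label{lem4}
Let $a,b,\nu$ be as in Lemma~\ref{lem3}, let $O$ and $u^g$ be as in Lemma~\ref{lem2}(i), and let the observer be regular of order at most $\nu$. Consider an $a$-fork on $[s,s')$ with $s+\delta<\min\{s',\alpha(s)\}$.
\begin{enumerate}[(i)]
\item One of its runs has $b+1$ continuations by pulses $u^g$ that form a $b$-fork on $[s+\delta,\alpha(s))$.
\item Suppose that the observer is continuous and that the plant states at time $s$ belong to a compact set $\cals$ of affinely independent $(a+1)$-tuples. The continuations can be chosen so that their states at time $s+\delta$ belong to a compact set $\cals'$ of affinely independent $(b+1)$-tuples, and each is at distance at least $c'>0$ from $\hat x(s+\delta)$. Here $\cals'$ and $c'$ depend only on $\cals$, $O$ and $b$.
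\end{enumerate}
\end{lem}

\begin{proof}
Let $v_0,\dots,v_a$ be the plant states at time $s$. Let $\pi_0(x),\dots,\pi_a(x)$ be the barycentric coordinates of the orthogonal projection of $x$ onto their affine hull. Fix $g_0\in O$ and define the affine maps
\[
g_w(x):=g_0(x)+\rho\sum_{i=0}^a\pi_i(x)w_i,\qquad w\in Q .
\]
For small $\rho>0$ they all lie in $O$, and in case (ii) one $\rho$ serves for all tuples in $\cals$. The pulse $u^{g_w}$ takes run $i$ to the state
\begin{equation}
\label{state}
g_w(v_i)=g_0(v_i)+\rho w_i .
\end{equation}

Since $s+\delta<\alpha(s)$, the output on $[s,s+\delta]$ does not depend on $w$. By {\bf F3} it does not depend on the run either. By {\bf F1}, $\chi(s+\delta)$ is therefore a function $f(w)$ that is \emph{the same for all $a+1$ runs}. By regularity, $f$ is continuous on a smaller closed cube. Lemma~\ref{lem3}(i), rescaled to this cube, gives an index $i$ and $b+1$ parameters in one fibre whose $i$th components are affinely independent.

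Continue run $i$ with the corresponding pulses. Property {\bf F1} holds because the parameters lie in one fibre, and {\bf F2} follows from \eqref{state}. The new runs are identical on $[0,s]$, and $\varphi(t)<s$ for $t<\alpha(s)$, so {\bf F3} holds on $[s+\delta,\alpha(s))$. This proves (i).

In case (ii), $f$ is a continuous map from all of $Q$ into $\rea^\nu$. Take $F$ and $i$ from Lemma~\ref{lem3}(ii). The estimate $\hat x(s+\delta)$ is constant on $F$, because $\chi$, $u$ and $y$ at that time are. Choose the parameters using $e=(\hat x(s+\delta)-g_0(v_i))/\rho$. By \eqref{state}, each new state is farther than $c':=\rho c_0$ from the estimate. The new states are bounded uniformly over $\cals$, and the Gram determinant of their differences from the first one is at least $(\rho c_0)^{2b}$. These two bounds define $\cals'$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop2}]
First, we place $r$ pulses so that each ends before any effect of the preceding one is measured. Recall that $\alpha$ is left-continuous, $\alpha(T_j)=T_{j+1}$ and $T<T_{r+1}$. Working backwards from $j=r$, choose $s_j\in(T_{j-1},T_j)$ so that
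\[
\alpha(s_r)>T,\qquad \alpha(s_j)>s_{j+1}\quad(1\le j<r).
\]
With $s_0:=0$ we also have $\alpha(s_0)=T_1>s_1$. Choose $\delta>0$ such that $s_j+\delta<\alpha(s_{j-1})$ for $j=1,\dots,r$. Since $\alpha(s_{j-1})\le T_j$, the interval $[s_j+\delta,\alpha(s_j))$ contains $s_{j+1}$ if $j<r$, and contains $T$ if $j=r$.

Second, consider a regular observer of order at most $\nu:=M(n,r)-1$, and let $a_j$ be given by \eqref{rec}. By Lemma~\ref{lem1}(i), $a_j\ge1$ for all $j\le r$. Hence
\[
(a_{j-1}+1)(n-a_j+1)=(a_{j-1}+1)\Big(\Big\lfloor\frac{\nu}{a_{j-1}+1}\Big\rfloor+1\Big)>\nu ,
\]
which is \eqref{small} for $a=a_{j-1}$ and $b=a_j$.

Third, we construct the forks. Let $e_0=0$ and let $e_1,\dots,e_n$ be the standard basis. These $n+1$ initial states form an $a_0$-fork on $[0,\alpha(0))$, because the output is zero there. Given the $a_{j-1}$-fork that lasts until $\alpha(s_{j-1})$, apply zero input up to $s_j$ and then use Lemma~\ref{lem4}(i). This gives an $a_j$-fork on $[s_j+\delta,\alpha(s_j))$. After $r$ steps, apply zero input up to $T$. We obtain $a_r+1\ge2$ runs with the same estimate $\hat x(T)$ and different states $x(T)$. This proves (i).

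Finally, we apply Proposition~\ref{prop1} with $k=0$. If $\rank C=n$, Assumption~\ref{ass1} holds with $\tau=\sigma=0$, and $t_r=T_r\le T$. This proves (ii). In case (iii), $\alpha=\varphi^{-1}$ is continuous, so $t_r\le T$ for some small $\tau>0$. By observability, there is a finite set $\Theta\subset[0,\tau]$ such that the matrices $Ce^{A_0\theta}$, $\theta\in\Theta$, have no common nonzero null vector. As $\varepsilon\to0$, the transition matrices over $[t,t+\theta]$ tend to $e^{A_0\theta}$, uniformly in $t$ and $u\in\calu_\varepsilon$. Thus Assumption~\ref{ass1} holds with $\sigma=0$ for small $\varepsilon$, and (iii) follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop3}]
For (i), repeat the preceding construction with Lemma~\ref{lem4}(ii). At each stage the plant states belong to a compact set of affinely independent tuples that does not depend on the observer. At time $T$, two runs with the same estimate are therefore at least a fixed distance $2c$ apart. One of them has error at least $c$.

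For (ii), put $a=b=\lceil n/2\rceil$ and $\nu=M_\infty(n)-1$, so that \eqref{small} holds. Put $\delta=d_m/4$ and $s_j=2j\delta$, and note that $\alpha(s)\ge s+4\delta$. Take $O$ from Lemma~\ref{lem2}(i) with input bound $1$. Let $\cals$ consist of the single tuple $(e_0,\dots,e_a)$, and let $\cals'$ and $c'$ be given by Lemma~\ref{lem4}(ii).

We first show that the tuples of $\cals'$ can be steered back to $\cals$ with bounded inputs. Given $(v_0,\dots,v_a)\in\cals'$, complete the vectors $v_i-v_0$, $i\ge1$, by an orthonormal basis of their orthogonal complement. This defines an affine map $h$ with $h(e_i)=v_i$ for $i\le a$. After exchanging $v_0$ and $v_1$ if necessary, $h\in G$. These maps are bounded and their determinants are bounded away from zero, so their inverses lie in a compact subset of $G$. By Lemma~\ref{lem2}(ii), the inverses are transition maps of pulses of length $\delta$ with a common bound $\bar u$.

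Next, we construct for every $j\ge0$ an $a$-fork on $[s_j,s_j+2\delta)$ with plant states $e_0,\dots,e_a$. For $j=0$ take these points as initial states. Given the $j$th fork, Lemma~\ref{lem4}(ii) selects one of its runs and extends it to a fork on $[s_j+\delta,s_j+4\delta)$ with states in $\cals'$. Every run of the new fork has error at least $c'$ at time $s_j+\delta$. A common pulse on $[s_j+\delta,s_{j+1}]$ returns the states to $e_0,\dots,e_a$ and gives fork $j+1$.

The run selected at stage $j+1$ extends the run selected at stage $j$. The selected runs therefore define one run on $[0,\infty)$, whose error is at least $c'$ at every time $s_j+\delta$. Its input is smooth and bounded by $\max\{1,\bar u\}$. Its state lies in $\{e_0,\dots,e_a\}$ at every $s_j$, and is therefore bounded by a constant independent of the observer.
\end{proof}

\section{Discussion}
\label{sec3}

The lower bounds use only one property of the measurement: $y(t)$ is determined by the run on $[0,\varphi(t)]$. The same proofs therefore apply if $y(t)$ is replaced by the entire record of $x$, $u$ and $\chi$ on $[0,\varphi(t)]$. In particular, they cover observers of the form $\dot\chi=F(t,\chi(t),\chi(\varphi(t)),u,y)$, with the delay line provided free of charge. Note also that the value $M_\infty(n)$ does not depend on the size of the delay. With $C=I$ and $d=0$, by contrast, no observer state is needed.

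We are not aware of an earlier determination of the least observer order as a function of the convergence time. The closest work is the following.

\begin{itemize}
\item The observers of \citet{BNOE21}, \citet{BNOEK21} and \citet{OBPZ26} contain a copy of the plant and a fundamental matrix, that is, $n^2+n=M(n,1)$ states. For the plants of Proposition~\ref{prop2}(ii), this number cannot be reduced if the deadline precedes $T_2$, and it can be reduced for later deadlines when $n\ge2$. The additional filters and the delay lines are not needed. Proposition~\ref{prop1} also dispenses with the stability assumptions of \citet{BNOEK21}. In exchange, it uses observability on $r$ windows, whereas interval excitation concerns only one.

\item Chain observers \citep{GMP02} and observers based on a transport equation \citep{SGK19} hold infinite-dimensional information about the interval $(\varphi(t),t)$. They have infinite order in the sense of Definition~\ref{def1}, and our bounds do not restrict their finite-dimensional part.

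\item Quadratic memory bounds, counted in bits, are known for linear regression on a data stream. \citet{DKS19} derive one from packings of the Grassmannian, and \citet{SSV19} prove a trade-off between memory and the number of samples. \citet{AY25} use the Borsuk--Ulam theorem to bound the number of real registers needed for online convolution. These works concern a fixed unknown vector or a fixed linear map. Here the uncertainty is recreated in every delay period, and Lemma~\ref{lem4} tracks its dimension without loss.

\item Several ingredients are classical. Appending a frozen copy of a quantity that will be used later is known in Kalman filtering as cloning \citep{RB02}. For Riccati equations as flows on Grassmannians, see \citet{S86}. The recursion $\lambda\mapsto1-\beta/\lambda$ in Lemma~\ref{lem1} is the Chebyshev recursion that also produces the numbers $4\cos^2\frac{\pi}{r+2}$ in the index theorem of \citet{J83}.
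\end{itemize}

\section{Examples}
\label{sec4}

Consider the single-input system
\begin{equation}
\label{ex}
\dot x_i=(1-2^i)x_i+u\,(1+x_1+\dots+x_n),\qquad i=1,\dots,n .
\end{equation}
Give the homogeneous coordinate the index $0$, and let $E_{il}$, $1\le i\le n$, $0\le l\le n$, be the matrix units of $\gl$. Then $X_1=\sum E_{il}$ and $[X_0,E_{il}]=(2^l-2^i)E_{il}$. For $i\ne l$ these eigenvalues are distinct and nonzero. The subspace in Assumption~\ref{ass2} therefore contains every $E_{il}$ with $i\neq l$, as well as $\sum_iE_{ii}$. It is an ideal of the Lie algebra generated by $X_0$ and $X_1$, so it also contains $[E_{il},E_{li}]=E_{ii}-E_{ll}$ for $i,l\ge1$. Hence it equals $\gl$.

The rank condition is expressed by the nonvanishing of polynomials in the entries of the $X_i$. By this example, it holds on an open set of full measure for every $m\ge1$. Using both matrices as input fields shows that the hypothesis of Proposition~\ref{prop3}(ii) is generic for $m\ge2$. Proposition~\ref{prop2}(iii) applies to \eqref{ex} with the scalar output $C=[1\ \cdots\ 1]$. The recursion \eqref{rec} gives the following values of $M(n,r)$.

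\begin{center}
\begin{tabular}{c|ccccccc}
 & $r=1$ & $r=2$ & $r=3$ & $r=4$ & $r=5$ & $r=6$ & $r\ge7$\\ \hline
$n=2$ & 6 & 4 & 4 & 4 & 4 & 4 & 4\\
$n=3$ & 12 & 8 & 6 & 6 & 6 & 6 & 6\\
$n=5$ & 30 & 18 & 15 & 12 & 12 & 12 & 12\\
$n=10$ & 110 & 60 & 49 & 42 & 40 & 40 & 36
\end{tabular}
\end{center}

Take $n=10$, $C=I$ and the deadline $T=2.2$. For the three delays simulated by \citet{BNOEK21} we obtain:
\begin{enumerate}[{\bf C1}]
\item For $d(t)=1$, we have $T_j=j$. Thus $r=2$, and the least order is $60$.
\item For $d(t)=1+0.25\sin t$, we have $T_1\approx1.24$ and $T_2\approx2.40$. Thus $r=1$, and the least order is $110$.
\item For $d(t)=0.1+\cos^2(3t)$, the function $\varphi$ is not monotone, and $T_1,\dots,T_6\approx0.35$, $0.47$, $1.25$, $1.46$, $1.56$, $2.31$. Thus $r=5$, and the least order is $40$.
\end{enumerate}

For $n=r=2$, $C=I$ and $d=1$, the optimal observer is short enough to write out. On $[0,1]$ integrate the three scalar equations
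\[
\dot\psi=-\psi A,\quad \psi(0)=[1\ \ 0],\qquad \dot q=-\psi B,\quad q(0)=0 .
\]
Since $\psi x+q$ is constant, $x(1)$ lies on the line $\psi(1)x+q(1)=y_1(1)$. Choose a coordinate $x_i$ that is not constant on this line, and write the line as $\{\zeta+\omega v:\omega\in\rea\}$ with $\zeta_i=0$ and $v_i=1$. On $[1,2]$ integrate the four scalar equations $\dot\zeta=A\zeta+B$, $\dot v=Av$. Then $x(2)=\zeta(2)+y_i(2)v(2)$. By Proposition~\ref{prop2}, no regular observer of order three is exact for \eqref{ex} at any prescribed time.

\section{Conclusions and Future Research}
\label{sec5}

For generic bilinear systems whose state is measured with a known positive delay, we have determined the least order of a regular observer for every deadline. The same value holds for observable outputs under the restrictions of Proposition~\ref{prop2}(iii). The observer that attains it needs no delay lines and extends, under Assumption~\ref{ass1}, to the affine-in-the-states systems \eqref{sys}.

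Two questions remain open. First, consider a plant with $k>0$ that reduces for $\xi(0)=0$ to a system \eqref{bil} satisfying Assumption~\ref{ass2}. Our lower and upper bounds for $r$ rounds are then $M(n,r)$ and $M(n+k,r)$, and we do not know the exact cost of the unknown parameters. Second, the optimal observer switches between modes. Under the hypotheses of Proposition~\ref{prop3}(ii) and with $C=I$, the least order of a continuous observer that converges for all bounded smooth inputs is at least $M_\infty(n)$. It is at most $n^2+n$, by the PEBO extension with one reset at $T_1$. Whether the absence of switching forces additional states is not settled here.

\begin{thebibliography}{99}

\bibitem[Andersson and Yehudayoff(2025)]{AY25}
J.D. Andersson and A. Yehudayoff. On the space complexity of online convolution. arXiv:2505.00181, 2025.

\bibitem[Aranovskiy et~al.(2017)]{ABOP17}
S. Aranovskiy, A. Bobtsov, R. Ortega and A. Pyrkin. Performance enhancement of parameter estimators via dynamic regressor extension and mixing. \emph{IEEE Trans. Automatic Control}, 62:3546--3550, 2017.

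\bibitem[Bobtsov et~al.(2021a)]{BNOE21}
A. Bobtsov, N. Nikolaev, R. Ortega and D. Efimov. State observation of LTV systems with delayed measurements: A parameter estimation-based approach with fixed convergence time. \emph{Automatica}, 131:109674, 2021.

\bibitem[Bobtsov et~al.(2021b)]{BNOEK21}
A. Bobtsov, N. Nikolaev, R. Ortega, D. Efimov and O. Kozachek. State observation of affine-in-the-states systems with unknown time-varying parameters and output delay. arXiv:2112.02939, 2021.

\bibitem[Dagan et~al.(2019)]{DKS19}
Y. Dagan, G. Kur and O. Shamir. Space lower bounds for linear prediction in the streaming model. arXiv:1902.03498, 2019.

\bibitem[Germani et~al.(2002)]{GMP02}
A. Germani, C. Manes and P. Pepe. A new approach to state observation of nonlinear systems with delayed output. \emph{IEEE Trans. Automatic Control}, 47:96--101, 2002.

\bibitem[Gromov(2003)]{G03}
M. Gromov. Isoperimetry of waists and concentration of maps. \emph{Geom. Funct. Anal.}, 13:178--215, 2003.

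\bibitem[Hurewicz and Wallman(1941)]{HW41}
W. Hurewicz and H. Wallman. \emph{Dimension Theory}. Princeton University Press, 1941.

\bibitem[Jones(1983)]{J83}
V.F.R. Jones. Index for subfactors. \emph{Invent. Math.}, 72:1--25, 1983.

\bibitem[Jurdjevic and Sussmann(1972)]{JS72}
V. Jurdjevic and H.J. Sussmann. Control systems on Lie groups. \emph{J. Differential Equations}, 12:313--329, 1972.

\bibitem[Klartag(2017)]{K17}
B. Klartag. Convex geometry and waist inequalities. \emph{Geom. Funct. Anal.}, 27:130--164, 2017.

\bibitem[Ortega et~al.(2015)]{OBPA15}
R. Ortega, A. Bobtsov, A. Pyrkin and S. Aranovskiy. A parameter estimation approach to state observation of nonlinear systems. \emph{Systems \& Control Letters}, 85:84--94, 2015.

\bibitem[Ortega et~al.(2021)]{OBNSD21}
R. Ortega, A. Bobtsov, N. Nikolaev, J. Schiffer and D. Dochain. Generalized parameter estimation-based observers: Application to power systems and chemical-biological reactors. \emph{Automatica}, 129:109635, 2021.

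\bibitem[Ortega et~al.(2026)]{OBPZ26}
R. Ortega, A. Bobtsov, A. Pyrkin and O. Zarina. An algebraic observer for state-affine systems. arXiv:2609.24339, 2026.

\bibitem[Roumeliotis and Burdick(2002)]{RB02}
S.I. Roumeliotis and J.W. Burdick. Stochastic cloning: A generalized framework for processing relative state measurements. In \emph{Proc. IEEE Int. Conf. Robotics and Automation}, 2002.

\bibitem[Sanz et~al.(2019)]{SGK19}
R. Sanz, P. Garc\'ia and M. Krstic. Observation and stabilization of LTV systems with time-varying measurement delay. \emph{Automatica}, 103:573--579, 2019.

\bibitem[Sharan et~al.(2019)]{SSV19}
V. Sharan, A. Sidford and G. Valiant. Memory-sample tradeoffs for linear regression with small error. arXiv:1904.08544, 2019.

\bibitem[Shayman(1986)]{S86}
M.A. Shayman. Phase portrait of the matrix Riccati equation. \emph{SIAM J. Control Optim.}, 24:1--65, 1986.

\bibitem[Sussmann and Jurdjevic(1972)]{SJ72}
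H.J. Sussmann and V. Jurdjevic. Controllability of nonlinear systems. \emph{J. Differential Equations}, 12:95--116, 1972.

\bibitem[Trinh et~al.(2026)]{TNF26}
H. Trinh, P.T. Nam and T. Fernando. Existence and design of functional observers for time-delay systems with delayed output measurements. arXiv:2603.09395, 2026.

\end{thebibliography}
\end{document}
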